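\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathcal{CP}}

\begin{document}

\title[CP-matrix approximation with random data]{Lower Bounds for the CP-matrix Approximation Problem with Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The CP-matrix approximation problem asks for the completely positive (CP) matrix nearest to a given symmetric matrix, subject to linear constraints. Fan and Zhou solve it by semidefinite relaxations, which also yield a CP-decomposition. We study the Frobenius norm and an $n\times n$ Gaussian input. The following statements hold with probability tending to one. Without linear constraints, the projection has CP-rank at least $cn^{17/14}(\log n)^{-3/7}$, and no relaxation of order below $cn^{1/8}(\log n)^{-1/2}$ is exact. If the constraints prescribe a pattern of off-diagonal zeros, the CP-rank is $O(n^{3/2}\log n)$, and some patterns attain this order. For the balanced complete $m$-partite pattern with $m\to\infty$ and $m=o(\sqrt n)$, the CP-rank is $(2+o(1))\,mn\log(n/m)$.
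\end{abstract}

\keywords{completely positive matrices, CP projection, CP-rank, random matrices, moment relaxations}

\maketitle

\section{Introduction}

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with the inner product $A\bullet B=\tr(AB)$. We call $X\in\mathcal S_n$ completely positive (CP) when it can be written as
\begin{equation}\label{dec}
X=v_1v_1^T+\cdots+v_rv_r^T,\qquad v_1,\ldots,v_r\in\R^n_+ .
\end{equation}
The least possible length $r$ is the CP-rank, denoted by $\cpr(X)$. The CP matrices form a closed convex cone $\CP_n$, whose dual consists of the copositive matrices.

Sponsel and D\"ur \cite{SD} computed projections onto $\CP_n$ through polyhedral approximations. Fan and Zhou \cite{FZ} allowed linear constraints and proposed a semidefinite algorithm. It solves moment relaxations of orders $k=2,3,\ldots$ until a solution is flat, and then extracts a decomposition \eqref{dec}. They proved asymptotic convergence, and referred to Nie \cite{Nie} for conditions that give finite convergence. In their worked examples, where $n\le6$, every feasible instance stops at $k=3$ with at most five terms. They also timed the algorithm on random matrices. One may therefore hope for a stronger theory, in which a typical input needs a bounded order and $O(n)$ terms.

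Worst-case results do not decide this question. The largest CP-rank is asymptotic to $n^2/2$ \cite{BSU} (see also \cite{Lavi}), but the examples are built from special copositive matrices. Some copositive matrices have no certificate of any order in the hierarchies studied in \cite{LV}, and these are special too. The degree bounds in \cite{Stengle,BS,Opt} describe certificates on a fixed set as the error tends to zero. Random copositive matrices are studied in \cite{KSZ}, and average-case degrees on the sphere in \cite{Avg}. We know of no earlier superlinear bound for the CP-rank of a random projection, or of a growing lower bound for the order needed to compute it.

In this paper, we show that both hopes fail. For a graph $H$ on $\{1,\ldots,n\}$, consider the following case of the problem in \cite{FZ}:
\begin{equation}\label{prob}
\begin{array}{rl}
\displaystyle\min_X&\|X-C\|_F\\
\mbox{s.t.}&X_{jl}=0\quad\mbox{if $j\ne l$ are not adjacent in $H$},\\
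&X\in\CP_n .
\end{array}
\end{equation}
Denote its solution by $\Pi_H(C)$. When $H$ is complete there are no linear constraints, and we write $\Pi(C)$. The input is a standard Gaussian element $G$ of $\mathcal S_n$. By homogeneity, this is the same as choosing the direction of the input uniformly. With probability tending to one, the following hold for an absolute constant $c>0$.

\begin{itemize}
\item Every CP-decomposition of $\Pi(G)$ has at least $cn^{17/14}(\log n)^{-3/7}$ terms (Theorem \ref{main}).
\item For any $H$ chosen independently of $G$, we have $\cpr(\Pi_H(G))=O(n^{3/2}\log n)$. This order is attained by a complete multipartite graph. For $m$ equal parts, with $m\to\infty$ and $m=o(\sqrt n)$, the CP-rank is $(2+o(1))mn\log(n/m)$ (Theorems \ref{multi} and \ref{main}).
\item Without linear constraints, no relaxation of order $k\le cn^{1/8}(\log n)^{-1/2}$ is exact, even if all products of the inequalities $x_j\ge0$ are added (Theorem \ref{order}).
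\end{itemize}
For the unconstrained CP-rank we do not close the gap between the exponents $17/14$ and $3/2$.

Our bounds on the CP-rank come from the divergence of the projection. For the Lasso, the divergence counts the active variables \cite{ZHT}. Poon and Peyr\'e \cite{PP} found a formula for continuous dictionaries, and bounded the divergence by the total number of parameters. We start from the same differentiation, but split the formula into one term for each $v_i$. Random matrix estimates then show that the motion of the $v_i$ explains only part of the divergence. The remainder forces their number to be large.

The bound on the order combines a local obstruction at a zero, as in \cite{LV}, with a Markov inequality, as in \cite{Stengle,BS}. Pseudo-calibration gives average-case lower bounds for related problems, such as densest subgraph \cite{JPRX}. Those results produce gaps in the optimal value. Ours only excludes exactness, and has a short proof.

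Section 2 collects the background. Section 3 compares the CP-rank with the divergence. Section 4 treats the length of the decomposition, and Section 5 the relaxation order. Section 6 lists the remaining questions.

\section{Preliminaries}

We write $I_n$ for the identity matrix, $E_n$ for the all-ones matrix, $e$ for the all-ones vector, and $A[J]$ for a principal submatrix. The spectral norm is $\|\cdot\|_2$. For vectors, $\|\cdot\|$ is the Euclidean norm. Put
\[
L=\log n,\qquad \Delta=\{x\in\R^n_+:\|x\|=1\}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. ``With high probability'' (w.h.p.) means with probability tending to one.

\subsection{Optimality conditions}
The feasible set $\CP_H$ of \eqref{prob} is the closed convex cone generated by the matrices $vv^T$, where $v\ge0$ is supported on a clique of $H$. We have $X=\Pi_H(C)$ if and only if
\begin{equation}\label{kkt}
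X\in\CP_H,\qquad S:=X-C\in\CP_H^*,\qquad S\bullet X=0 .
\end{equation}
In particular,
\begin{equation}\label{norm}
\|X\|_F^2=C\bullet X,\qquad \|X\|_F=\max\{C\bullet Z:Z\in\CP_H,\ \|Z\|_F\le1\}.
\end{equation}
Both $X$ and $S$ are $1$-Lipschitz functions of $C$. The derivative $D$ of $\Pi_H$ exists almost everywhere. It is self-adjoint, with eigenvalues in $[0,1]$, and its trace is the divergence $\dv\Pi_H(C)$.

Take a decomposition \eqref{dec} of $X$, and let $J_i$ be the support of $v_i$. By \eqref{kkt}, $v_i$ minimizes $x^TSx$ over the nonnegative vectors supported on $J_i$. Hence
\begin{equation}\label{zero}
v_i^TSv_i=0,\qquad (Sv_i)_{J_i}=0,\qquad S[J_i]\succeq0 .
\end{equation}

\subsection{Gaussian matrices}
The entries of $G$ on and above the diagonal are independent, with $G_{jj}\sim N(0,1)$ and $G_{jl}\sim N(0,\frac12)$. A $1$-Lipschitz function $f(G)$ has variance at most $1$, and each tail of $f-\E f$ beyond $s$ has probability at most $e^{-s^2/2}$ \cite{BLM}. For $C=G$, put
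\[
\delta_H=\E\|X\|_F^2,\qquad \bar X=\E X,\qquad M=\bar X-S=G-(X-\bar X).
\]
The number $\delta_H$ is the statistical dimension of $\CP_H$ \cite{ALMT}. The matrix $M$ has mean zero and is $1$-Lipschitz in $G$.

Stein's formula and \eqref{norm} give $\E\dv\Pi_H(G)=\delta_H$. The second order formula \cite[Theorem 2.1]{BZ}, valid for Lipschitz maps, gives
\[
\E\big(G\bullet X-\dv\Pi_H(G)\big)^2=\E\|X\|_F^2+\E\tr D^2\le2\delta_H .
\]
The gradient of $\|X\|_F^2$ is $2X$, so the Gaussian Poincar\'e inequality applies to it as well. Altogether,
\begin{equation}\label{var}
\operatorname{Var}\|X\|_F^2\le4\delta_H,\qquad \operatorname{Var}\dv\Pi_H(G)\le16\delta_H,\qquad \operatorname{Var}\tr X\le n .
\end{equation}

Let $\varrho(x)=\frac2\pi\sqrt{1-x^2}$. For $0\le j\le t$, define $\gamma_j\in[-1,1]$ by $\int_{\gamma_j}^1\varrho=j/t$. If $|J|=t$ and $\lambda_1\ge\cdots\ge\lambda_t$ are the eigenvalues of $G[J]$, then
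\begin{equation}\label{rigid}
\E\sum_{j=1}^t(\lambda_j-\sqrt{2t}\,\gamma_j)^2\lesssim t .
\end{equation}
Indeed, the empirical measure of the $\lambda_j/\sqrt{2t}$ has expected squared Wasserstein distance $O(t^{-2}\log t)$ from $\varrho$ \cite[Corollary 4]{Dal}, and that of the $\gamma_j$ has squared distance at most $4/t$. The numbers $\tau_j=\sqrt{2t}(1-\gamma_j)$, $1\le j\le t$, satisfy
\begin{equation}\label{tau}
\tau_j\asymp t^{-1/6}j^{2/3},\qquad
\sum_{j=1}^t\frac1{\tau_j}\le\frac t{\sqrt{2t}}\int_{-1}^1\frac{\varrho(x)}{1-x}\,dx=\sqrt{2t}.
\end{equation}

\subsection{Semidefinite relaxations}
Let $n\ge2$, and let $V_k$ be the space of polynomials of degree at most $2k$, regarded as functions on the unit sphere. For $\beta\subseteq\{1,\ldots,n\}$, put $x^\beta=\prod_{j\in\beta}x_j$. Define
\begin{align*}
\mathcal T_k&=\Big\{\sum_\beta x^\beta\sigma_\beta:\ \sigma_\beta\mbox{ is a sum of squares},\ \deg(x^\beta\sigma_\beta)\le2k\Big\}\subseteq V_k,\\
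\widehat\Upsilon_k&=\big\{(\mathcal L(x_jx_l))_{j,l}:\ \mathcal L\in\mathcal T_k^*\big\}.
\end{align*}
The cone $\Upsilon_k$ of \cite{FZ} is obtained by allowing only $|\beta|\le1$. Thus
\[
\CP_n\subseteq\widehat\Upsilon_k\subseteq\Upsilon_k .
\]
Without linear constraints, the $k$-th relaxation in \cite{FZ} computes the Frobenius distance $\dist(C,\Upsilon_k)$. The algorithm can stop at order $k$ only if this equals $\dist(C,\CP_n)$.

The cone $\mathcal T_k$ is closed. To see this, write each $\sigma_\beta$ with a Gram matrix in a basis of polynomial functions on the sphere. A polynomial that vanishes on $\Delta$ vanishes on the sphere. So the surface integral over $\Delta$ of an element of $\mathcal T_k$ bounds the traces of all its Gram matrices, and closedness follows by compactness.

If $\dist(C,\widehat\Upsilon_k)=\dist(C,\CP_n)$, then $\Pi(C)$ is also nearest to $C$ in $\widehat\Upsilon_k$. Hence $S=\Pi(C)-C$ is nonnegative on $\widehat\Upsilon_k$, and by the bipolar theorem
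\begin{equation}\label{cert}
x^TSx\in\mathcal T_k .
\end{equation}

\section{CP-rank and the divergence of the projection}

This section is deterministic.

\begin{theorem}\label{div}
Fix $H$. For almost every $C\in\mathcal S_n$, the matrix $X=\Pi_H(C)$ has a decomposition \eqref{dec} of length $r=\cpr(X)$ such that
\begin{equation}\label{divbd}
r\ \le\ \dv\Pi_H(C)\ \le\ \sum_{i=1}^r\sum_{j=1}^{|J_i|}\frac{\rho_i}{\rho_i+\nu_{ij}} .
\end{equation}
Here $\rho_i=\|v_i\|^2$, $J_i$ is the support of $v_i$, and $\nu_{ij}\ge0$ are the eigenvalues of $S[J_i]$.
\end{theorem}

\begin{proof}
The map $\Pi_H$ and the sets $\{C:\cpr(\Pi_H(C))=r\}$ are semialgebraic. By definable choice and $C^1$ cell decomposition \cite{vdD}, almost every $C$ has a neighborhood with the following properties: $r$ is constant, a shortest decomposition $v_1,\ldots,v_r$ depends on the input in a $C^1$ way, and the supports $J_i$ are constant. Fix such a $C$.

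By \eqref{kkt}, we have $\Pi_H(C+sv_iv_i^T)=X+sv_iv_i^T$ for $|s|\le1$. So $D$ fixes each $v_iv_i^T$. These matrices are linearly independent, since a linear relation would allow us to shorten the decomposition. As $D\succeq0$, we get $\tr D\ge r$.

For the upper bound, let $\mathcal H=\bigoplus_i\R^{J_i}$, and define $T:\mathcal H\to\mathcal S_n$ by
\[
Th=\sum_i(v_ih_i^T+h_iv_i^T),\qquad\mbox{so that}\qquad T^*W=\big(2(Wv_i)_{J_i}\big)_i .
\]
Put $A=T^*T$ and $B=\bigoplus_i2S[J_i]$. Both are positive semidefinite. Let $K:\mathcal S_n\to\mathcal H$ be the derivative of $(v_1,\ldots,v_r)$. Then $D=TK$. Differentiating $(Sv_i)_{J_i}=0$ gives $T^*(D-\mathrm{Id})+BK=0$, that is,
\[
(A+B)K=T^* .
\]
It follows that $D=K^*(A+B)K$. With $B_\epsilon=B+\epsilon\,\mathrm{Id}$, we obtain
\[
T(A+B_\epsilon)^{-1}T^*=K^*(A+B)(A+B_\epsilon)^{-1}(A+B)K\longrightarrow D\qquad(\epsilon\downarrow0).
\]
So $\tr D=\lim_{\epsilon\downarrow0}\varphi_\epsilon(A)$, where
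\[
\varphi_\epsilon(A)=\tr A(A+B_\epsilon)^{-1}=\dim\mathcal H-\tr B_\epsilon(A+B_\epsilon)^{-1}.
\]

The function $\varphi_\epsilon$ is concave on positive semidefinite operators, because the inverse is operator convex. It is unchanged when $A$ is conjugated by an operator acting as $\pm1$ on each summand of $\mathcal H$. Averaging over the signs gives
\[
\varphi_\epsilon(A)\le\varphi_\epsilon\Big(\bigoplus_iA_i\Big),
\]
where $A_i=2(\rho_iI+v_iv_i^T)$ is the $i$-th diagonal block of $A$. By \eqref{zero}, $v_i$ lies in the kernel of $S[J_i]$. This direction contributes at most $1=\rho_i/(\rho_i+0)$. An eigenvector of $S[J_i]$ orthogonal to $v_i$, with eigenvalue $\nu$, contributes $2\rho_i/(2\rho_i+2\nu+\epsilon)$. This proves \eqref{divbd}.
\end{proof}

Each term in \eqref{divbd} is at most $\min\{1,\rho_i/\nu_{ij}\}$, and $\sum_i\rho_i=\tr X$. Suppose that each $S[J_i]$ has at most $N$ exceptional eigenvalues, and that the reciprocals of its other eigenvalues sum to at most $\chi$. Then
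\begin{equation}\label{use}
\dv\Pi_H(C)\le N\cpr(X)+\chi\tr X .
\end{equation}

\section{Length of the CP-decomposition}

\subsection{Multipartite constraints}
We begin with patterns for which the CP-rank can be found precisely.

\begin{theorem}\label{multi}
Let $H$ be the complete $m$-partite graph with parts of size $q$, so that $n=mq$. Suppose that $m\to\infty$ and $m\le q$.
\begin{itemize}
\item[(i)] W.h.p., $\cpr(\Pi_H(G))\asymp\delta_H\asymp mn\log q$.
\item[(ii)] If also $m/q\to0$, then $\cpr(\Pi_H(G))/(mn\log q)\to2$ in probability.
\end{itemize}
\end{theorem}

Throughout this subsection, put $\Lambda=\log q$ and $\omega=\sqrt{2m\Lambda}$. A clique of $H$ meets each part at most once. By symmetry, the diagonal entries of $\bar X$ have a common value $a\ge0$, and its entries on the edges of $H$ have a common value $b\ge0$. From $\|\bar X\|_F^2\le\delta_H$ we get
\begin{equation}\label{ab}
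a\le\sqrt{\delta_H/n},\qquad b\le\sqrt{2\delta_H}/n .
\end{equation}
On a clique $J$,
\begin{equation}\label{SJ}
S[J]=(a-b)I_{|J|}+bE_{|J|}-M[J].
\end{equation}

\begin{lemma}\label{out}
Fix an integer $R\ge1$. W.h.p., for every clique $J$ and for both $W=G$ and $W=M$, the $R$ largest singular values $s_j$ of $W[J]$ satisfy
\[
(s_1^2+\cdots+s_R^2)^{1/2}\le\sqrt{2|J|\Lambda}+O(\sqrt{Rm}).
\]
\end{lemma}

\begin{proof}
For a fixed unit vector $x$, the variable $x^TWx$ is centered and $1$-Lipschitz in $G$. A $\frac14$-net of size $9^{|J|}$ therefore gives $\E\|W[J]\|_2\lesssim\sqrt m$. So the left side has mean $O(\sqrt{Rm})$. It is also $1$-Lipschitz. If $|J|=t$, it exceeds its mean by $\sqrt{2t\Lambda+4m}$ with probability at most $q^{-t}e^{-2m}$. There are at most $2^mq^t$ cliques of size $t$, and $m2^me^{-2m}\to0$.
\end{proof}

Apply the lemma, with $W=G$, to the terms of a decomposition of $X$. W.h.p.,
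\begin{equation}\label{up}
\|X\|_F^2=G\bullet X\le(1+o(1))\,\omega\tr X\le(1+o(1))\,\omega\sqrt n\,\|X\|_F .
\end{equation}
Since $\|X\|_F$ has variance at most $1$, this implies
\begin{equation}\label{dup}
\delta_H\le(1+o(1))n\omega^2 .
\end{equation}
The reverse estimate uses a weighted version of the greedy search for large submatrices in \cite{GL}. We run it on $M$, whose entries are not independent.

\begin{lemma}\label{greedy}
We have $a+bm\ge(1-o(1))\,\omega$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,\frac12)$. Let $\mathcal B\subset\R^n$ be the set of vectors for which at least $\epsilon m$ parts contain no entry greater than $(1-2\epsilon)\sqrt\Lambda$. We first show that, w.h.p.,
\begin{equation}\label{good}
Mv\notin\mathcal B\quad\mbox{for every unit vector $v$ supported on a clique.}
\end{equation}

Fix such a $v$. Outside the clique, the entries of $Gv$ are independent $N(0,\frac12)$ variables. In each part, the expected number of them above $(1-\epsilon)\sqrt\Lambda$ is $q^{2\epsilon-\epsilon^2+o(1)}$. By Chernoff's bound, w.h.p.\ every part contains at least $q^\epsilon$ such entries. In that case,
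\[
\dist(Gv,\mathcal B)^2\ge\epsilon^3mq^\epsilon\Lambda .
\]

Next, put $\Xi=\E(X-\bar X)^2$. For a unit vector $w$, each entry of $Xw$ has variance at most $1$, so $\|\Xi\|_2\le n$. By symmetry, $\Xi$ acts as a scalar on the space of vectors that sum to zero on every part. This space has dimension $n-m$, so the scalar is at most $2\delta_H/n$. The component of $v$ orthogonal to this space has squared norm $1/q$. By \eqref{dup},
\[
\E\|(X-\bar X)v\|^2=v^T\Xi v\le2\delta_H/n+m\lesssim m\Lambda .
\]
Hence, for large $q$, the $1$-Lipschitz function $f_v=\dist(Mv,\mathcal B)$ has mean at least $2\sqrt{mq^\epsilon}$. Therefore $\mathbb P(f_v\le1)\le\exp(-mq^\epsilon/2)$.

The admissible vectors $v$ have a $1/n$-net of size at most $q^m(3n)^m=e^{O(m\Lambda)}$. So w.h.p.\ $f_v>1$ on this net. Also, w.h.p.\ $\|M\|_2\le\|G\|_2+\|X-\bar X\|_F\le n$. This proves \eqref{good}.

Now fix an integer $R$, and put $\ell=\lfloor(1-\epsilon)m/R\rfloor$ and $\sigma_i=\sqrt{i/R}$. We construct vectors $w_1,\ldots,w_R\geq0$. Each has exactly $\ell$ nonzero entries, all equal, and $\|w_i\|^2=\sigma_i-\sigma_{i-1}$. All these entries lie in different parts.

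Choose $w_1$ arbitrarily. For $i\ge2$, apply \eqref{good} to $v=(w_1+\cdots+w_{i-1})/\sqrt{\sigma_{i-1}}$. At least $\ell$ unused parts contain an index $j$ with $(Mv)_j>(1-2\epsilon)\sqrt\Lambda$. Use $\ell$ such indices as the support of $w_i$.

The sum $u=\sum_iw_i$ is a nonnegative unit vector supported on a clique. Bounding each $w_i^TMw_i$ by Lemma \ref{out}, we get
\[
u^TMu\ge2(1-2\epsilon)\sqrt{\ell\Lambda}\sum_{i=2}^R\sqrt{\sigma_{i-1}(\sigma_i-\sigma_{i-1})}-\frac\omega{\sqrt R}-O(\sqrt m).
\]
Here
\[
\sigma_{i-1}(\sigma_i-\sigma_{i-1})=\frac1R\cdot\frac{\sqrt{i-1}}{\sqrt i+\sqrt{i-1}},
\]
so the sum is asymptotic to $\sqrt{R/2}$ as $R\to\infty$. On the other hand, $u^TSu\ge0$ and \eqref{SJ} give $u^TMu\le a+bm$. Let $n\to\infty$, and then let $R\to\infty$ and $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
By \eqref{ab} and Lemma \ref{greedy},
\[
\big(1+\sqrt{2m/q}\big)\sqrt{\delta_H/n}\ge(1-o(1))\,\omega .
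\]
With \eqref{dup}, this gives $\delta_H\asymp n\omega^2$. From \eqref{up} and \eqref{var} we get $a\ge(1-o(1))\delta_H/(n\omega)$. Hence $a\asymp\omega$ and $b=o(a)$. If $m/q\to0$, the same inequalities give $\delta_H\sim n\omega^2$ and $a\sim\omega$.

(i) Suppose that $S[J]$ has $R$ eigenvalues below $a/10$ for some clique $J$. By \eqref{SJ}, $M[J]$ then has $R$ eigenvalues above $0.8a$. Lemma \ref{out} yields
\begin{equation}\label{R}
0.64Ra^2\le(1+o(1))\,\omega^2 .
\end{equation}
This is false for a large absolute constant $R$. So w.h.p.\ \eqref{use} holds with $N=R-1$ and $\chi=10m/a$. By \eqref{var}, w.h.p.\ $\dv\Pi_H(G)=(1+o(1))\delta_H$ and $\chi\tr X=O(mn)=o(\delta_H)$. Together with the first inequality in \eqref{divbd}, this gives
\[
(1-o(1))\frac{\delta_H}{R-1}\le\cpr(X)\le(1+o(1))\,\delta_H .
\]

(ii) Now $a\sim\omega$, so \eqref{R} is false already for $R=2$. Thus w.h.p.\ $\cpr(X)\sim\delta_H\sim2mn\Lambda$.
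\end{proof}

\subsection{No linear constraints}
Without constraints, the supports are no longer bounded by a clique number. The matrices $S[J_i]$ may then have many small eigenvalues.

\begin{theorem}\label{main}
The following hold w.h.p.
\begin{itemize}
\item[(i)] For any sequence of graphs $H$ independent of $G$, $\cpr(\Pi_H(G))\lesssim n^{3/2}\log n$.
\item[(ii)] $\cpr(\Pi(G))\gtrsim n^{17/14}(\log n)^{-3/7}$.
\end{itemize}
\end{theorem}

The case $m=q$ of Theorem \ref{multi} shows that the order in (i) cannot be lowered.

From now on, $X=\Pi(G)$ and $\delta=\E\|X\|_F^2$. Again $\bar X=(a-b)I_n+bE_n$ with $a,b\ge0$. The relations \eqref{ab} and \eqref{SJ} remain true, the latter for every $J$. We first need the scales of these quantities.

\begin{lemma}\label{scale}
We have $\delta\asymp n^{3/2}L$, $a\asymp n^{1/4}L^{1/2}$ and $b\asymp n^{-1/4}L^{1/2}$.
\end{lemma}

\begin{proof}
The cone $\CP_n$ contains a copy of the multipartite cone with $m=q=\lfloor\sqrt n\rfloor$. So \eqref{norm} and Theorem \ref{multi} give $\delta\gtrsim n^{3/2}L$.

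Let $\Theta=\max_{x\in\Delta}(x^TGx-\sqrt{2L}\,e^Tx)$, and let $g$ be a standard Gaussian vector. For $x,y\in\Delta$, we have $\|xx^T-yy^T\|_F^2\le2\|x-y\|^2$. The Sudakov--Fernique inequality for processes with equal means \cite{Cha} therefore gives
\[
\E\Theta\le\sqrt2\,\E\max_{x\in\Delta}(g-\sqrt L\,e)^Tx\le\big(2n\,\E(g_1-\sqrt L)_+^2\big)^{1/2}\le n^{1/4}.
\]
As $\Theta$ is $1$-Lipschitz, $\E\Theta_+^2\lesssim\sqrt n$. Sum over a decomposition of $X$ and use the Cauchy--Schwarz inequality:
\[
\|X\|_F^2=G\bullet X\le\Theta_+\sqrt n\,\|X\|_F+\sqrt{2L\cdot\tr X\cdot e^TXe}.
\]
Taking expectations, and using $an\le\sqrt{n\delta}$, we obtain
\[
\delta\lesssim n^{3/4}\sqrt\delta+\sqrt{L\,an\,(an+bn^2)}\lesssim n^{3/4}\sqrt\delta+\sqrt{Lab\,n^3}.
\]
By \eqref{ab}, this implies $\delta\lesssim n^{3/2}L$. Since $n^{3/4}\sqrt\delta=o(\delta)$, it also implies $ab\gtrsim L$. The upper bounds \eqref{ab} now determine the orders of $a$ and $b$.
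\end{proof}

\begin{lemma}\label{edge}
Fix $\epsilon\in(0,1)$. W.h.p., every nonempty $J$ with $S[J]\succeq0$ has the following properties, where $t=|J|$ and $\nu_1\le\cdots\le\nu_t$ are the eigenvalues of $S[J]$.
\begin{itemize}
\item[(i)] $\sqrt{2t}\le(1+o(1))\,a$.
\item[(ii)] $\nu_j\ge(1-\epsilon)\tau_j$ for all but $O_\epsilon(a^{8/7}L^{6/7})$ indices $j$.
\end{itemize}
\end{lemma}

\begin{proof}
First consider sets with $t\le a^2$. Put
\[
F_J=\|(X-\bar X)[J]\|_F+\Big(\sum_j\big(\lambda_j(G[J])-\sqrt{2t}\,\gamma_j\big)^2\Big)^{1/2}.
\]
By the Hoffman--Wielandt inequality, $F_J$ is $2$-Lipschitz in $G$. Each diagonal entry of $X$ has variance at most $1$. By symmetry, each off-diagonal entry has variance at most $\delta/(n(n-1))$. So \eqref{rigid} and Lemma \ref{scale} give
\[
\E F_J\lesssim\sqrt t+t\sqrt\delta/n\lesssim\sqrt t\,L .
\]
The probability that $F_J$ exceeds its mean by $\sqrt t\,L$ is at most $e^{-tL^2/8}$, and there are at most $e^{tL}$ sets of size $t$. Hence w.h.p.\ $F_J\lesssim aL$ for all $J$ with $t\le a^2$.

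Let $\mu_1\le\cdots\le\mu_t$ be the eigenvalues of
\[
S[J]-bE_t=(a-b)I_t+(X-\bar X)[J]-G[J],
\]
and put $d=\sqrt{2t}-a$. Then $a-\sqrt{2t}\,\gamma_j=\tau_j-d$. Since $b=o(1)$, the Hoffman--Wielandt inequality gives
\begin{equation}\label{hw}
\sum_{j=1}^t(\mu_j-\tau_j+d)^2\lesssim a^2L^2 .
\end{equation}
By interlacing, $\mu_j\le\nu_j$ for all $j$, and $\mu_j\ge\nu_1\ge0$ for $j\ge2$. Set
\[
\eta=a^{3/7}L^{4/7},\qquad\mbox{so that}\qquad a^2L^2/\eta^2=a^{1/2}\eta^{3/2}=a^{8/7}L^{6/7}.
\]

(i) Suppose $d\ge\eta$. Then $t\asymp a^2$. By \eqref{tau}, the number of $j\ge2$ with $\tau_j\le d/2$ is $\gtrsim a^{1/2}d^{3/2}$. Each of them contributes at least $d^2/4$ to \eqref{hw}. So $a^{1/2}d^{7/2}\lesssim a^2L^2$, which means $d\lesssim\eta$. In all cases, therefore, $d\le\kappa\eta=o(a)$ for an absolute constant $\kappa\ge1$.

In particular, no set of size $\lfloor a^2\rfloor$ has $S[J]\succeq0$. Then no larger set has this property, so the restriction $t\le a^2$ was harmless.

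(ii) By \eqref{tau}, only $O_\epsilon(a^{1/2}\eta^{3/2})$ indices have $\tau_j<2\kappa\eta/\epsilon$. If any other index has $\nu_j<(1-\epsilon)\tau_j$, then
\[
\mu_j-\tau_j+d\le-\epsilon\tau_j+\kappa\eta\le-\eta .
\]
By \eqref{hw}, there are $O(a^2L^2/\eta^2)$ such indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By \eqref{norm}, $\delta_H\le\delta$. Apply the first inequality in \eqref{divbd}, then \eqref{var} and Lemma \ref{scale}.

(ii) By Lemma \ref{scale}, there is an absolute constant $c_0>0$ such that
\[
\delta\ge\|\bar X\|_F^2=a^2n+b^2n(n-1)\ge(1+2c_0)\,a^2n .
\]
Choose $\epsilon$ with $(1-\epsilon)^{-1}=1+c_0$. By \eqref{zero}, \eqref{tau} and Lemma \ref{edge}, w.h.p.\ \eqref{use} holds with
\[
N\lesssim a^{8/7}L^{6/7},\qquad \chi=(1+c_0+o(1))\,a .
\]
By \eqref{var}, w.h.p.\ $\tr X=(1+o(1))an$ and $\dv\Pi(G)=(1+o(1))\delta$. Thus
\[
N\cpr(X)\ge(c_0-o(1))\,a^2n .
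\]
We conclude that $\cpr(X)\gtrsim na^{6/7}L^{-6/7}\asymp n^{17/14}L^{-3/7}$.
\end{proof}

\section{Order of the semidefinite relaxations}

\subsection{Certificates near a zero}
A copositive matrix can have a negative inner product with a doubly nonnegative matrix, that is, one which is positive semidefinite and entrywise nonnegative. The next theorem limits this effect for a certificate of degree $2k$.

We use Videnskii's inequality \cite[Section 5.1]{BE} in the following form. If $F$ is a trigonometric polynomial of degree at most $d$, then
\begin{equation}\label{vid}
\max_{[0,\pi/2]}|F'|\le5d^2\max_{[0,\pi/2]}|F| .
\end{equation}

\begin{theorem}\label{local}
Let $S\in\mathcal S_n$ satisfy $x^TSx\in\mathcal T_k$, where $k\ge1$, and let $u\in\Delta$ satisfy $u^TSu=0$. Put $U=\{j:u_j=0\}$. Let $Z$ be doubly nonnegative, with $Z_{jj}=1$ for $j\in U$ and $Z_{jj}=0$ otherwise. Denote its columns by $z_j$. Then
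\[
-S\bullet Z\lesssim\sum_{j\in U}\|z_j\|\sqrt{(Su)_j}\,\Big(k^2\sqrt{u^TSz_j}+k\sqrt{z_j^TSz_j}\Big).
\]
\end{theorem}

\begin{proof}
The matrix $S$ is copositive and $u$ is a zero of it, so $Su\ge0$. Group the terms of the certificate according to their factors $x_j$ with $j\in U$. On the sphere, this gives
\[
x^TSx=\sum_{\beta\subseteq U}x^\beta p_\beta(x).
\]
Each $p_\beta$ has degree at most $2k$, and is nonnegative whenever $x_i\ge0$ for all $i\notin U$.

For $y\in\R^U$ with $\|y\|\le1$, substitute $x=\sqrt{1-\|y\|^2}\,u+y$, and regard the $p_\beta$ as functions of $y$. They are nonnegative for all signs of $y$. The left side equals
\[
2u^TSy+y^TSy+O(\|y\|^3).
\]
Thus $p_\emptyset$ vanishes at $0$, its gradient there is zero, and its Hessian there is $2P$ for some $P\succeq0$. Write $p_j$ for $p_{\{j\}}$. Comparing linear and quadratic terms gives $p_j(0)=2(Su)_j$ and
\[
y^TSy=y^TPy+\sum_{j\in U}y_j\nabla p_j(0)^Ty+\sum_{j<l}p_{\{j,l\}}(0)\,y_jy_l .
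\]
Replace each product $y_jy_l$, including the squares, by $Z_{jl}$. Since $Z$ is doubly nonnegative,
\begin{equation}\label{grad}
S\bullet Z\ge\sum_{j\in U}\nabla p_j(0)^Tz_j .
\end{equation}

Fix $j\in U$, and put $w=z_j/\|z_j\|$. Let $f(t)$ be the value of $p_j$ at $x=u\cos t+w\sin t$. This is a trigonometric polynomial of degree at most $2k$, with
\[
f(0)=2(Su)_j,\qquad \nabla p_j(0)^Tz_j=\|z_j\|f'(0).
\]
For $0\le t\le\pi/2$ the point $x$ lies in $\Delta$, so $x_jf(t)\le x^TSx$. Since $x_j=\sin t/\|z_j\|$ and $\|z_j\|\ge1$, we get
\[
0\le f(t)\le2u^TSz_j+(z_j^TSz_j)\sin t .
\]

Let $\phi$ be the polynomial of degree $k$ defined by
\[
\phi(\sin^2\psi)=\frac{\sin((2k+1)\psi)}{(2k+1)\sin\psi}.
\]
It satisfies $\phi(0)=1$ and $\phi'(0)\le0$. On $[0,1]$ we have $\phi(s)^2\le1$ and $s\phi(s)^2\le k^{-2}$. Hence $F(t)=f(t)\phi(\sin t)^2$ has degree at most $4k$, and on $[0,\pi/2]$
\[
0\le F\le Q:=2u^TSz_j+k^{-2}z_j^TSz_j .
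\]
Applying \eqref{vid} twice, we find on this interval
\[
0\le F(t)\le F(0)+F'(0)t+(80k^2)^2Qt^2 .
\]
If $F(0)>0$, take $t=\sqrt{F(0)/Q}/(80k^2)$. This gives
\[
F'(0)\ge-160k^2\sqrt{F(0)Q},
\]
which also holds when $F(0)=0$. Finally, $F(0)=f(0)$ and $f'(0)=F'(0)-2\phi'(0)f(0)\ge F'(0)$. Substituting into \eqref{grad} completes the proof.
\end{proof}

\subsection{Random data}

\begin{theorem}\label{order}
There is an absolute constant $c>0$ such that, w.h.p.,
\[
\dist(G,\Upsilon_k)\le\dist(G,\widehat\Upsilon_k)<\dist(G,\CP_n)
\qquad\mbox{for all }\ 1\le k\le\frac{c\,n^{1/8}}{\sqrt{\log n}} .
\]
\end{theorem}

\begin{proof}
Let $A$ be the matrix with $A_{jl}=1$ if $j\ne l$ and $G_{jl}>0$, and with all other entries zero. Then $2A-E_n+I_n$ is a symmetric matrix of independent signs with zero diagonal. Its spectral norm is $(2+o(1))\sqrt n$ w.h.p.\ \cite[Section 2.1]{AGZ}.

By this fact, standard Gaussian estimates, \eqref{var} and Lemma \ref{scale}, the following all hold w.h.p.:
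\begin{gather*}
A\succeq-2\sqrt n\,I_n,\qquad G\bullet A\gtrsim n^2,\qquad \|G\|_2\le2\sqrt n,\qquad \max_{j,l}|G_{jl}|\le3\sqrt L,\\
\|X\|_F\lesssim n^{3/4}\sqrt L,\qquad \tr X\gtrsim n^{5/4}\sqrt L .
\end{gather*}
Assume these bounds and Lemma \ref{edge}(i). Suppose that $\dist(G,\widehat\Upsilon_k)=\dist(G,\CP_n)$. Then \eqref{cert} holds.

We first choose the zero. Write $X=\sum_i\rho_iu_iu_i^T$, with $\rho_i>0$ and $u_i\in\Delta$. Then
\[
\sum_i\rho_i(e^TXu_i)^2=e^TX^3e\le n\|X\|_F^3\lesssim n^2L\tr X .
\]
So some $u=u_i$ has $e^TXu\lesssim n\sqrt L$. As $|e^TGu|\le2n$, we get
\begin{equation}\label{mult}
\sum_j(Su)_j\lesssim n\sqrt L .
\end{equation}
By \eqref{zero} and Lemma \ref{edge}(i), $u$ is a zero of $S$ with $O(\sqrt nL)$ nonzero entries.

The matrix $I_n+A/(2\sqrt n)$ is doubly nonnegative. Its columns have Euclidean norms at most $\sqrt2$ and sums at most $2\sqrt n$. Its inner product with $G$ is $\gtrsim n^{3/2}$. Let $Z$ be obtained from it by setting to zero the rows and columns in the support of $u$. This changes the inner product with $G$ by $O(nL^{3/2})$. Also,
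\[
|X\bullet Z|\le\|X\|_F\sqrt{2n}\lesssim n^{5/4}\sqrt L .
\]
Therefore $-S\bullet Z=G\bullet Z-X\bullet Z\gtrsim n^{3/2}$.

From $Su\ge0$, \eqref{mult} and $\|S\|_2\le\|X\|_F+\|G\|_2$, we obtain
\[
\sum_ju^TSz_j\lesssim n^{3/2}\sqrt L,\qquad \sum_jz_j^TSz_j\le2n\|S\|_2\lesssim n^{7/4}\sqrt L .
\]
Theorem \ref{local} and the Cauchy--Schwarz inequality now give
\[
n^{3/2}\lesssim\sqrt L\,\big(k^2n^{5/4}+kn^{11/8}\big).
\]
This forces $k\gtrsim n^{1/8}/\sqrt L$.
\end{proof}

\begin{remark}
The moment matrix of order $k$ has $\binom{n+k}k\ge(n/k)^k$ rows. So, on a Gaussian input without linear constraints, the algorithm of \cite{FZ} w.h.p.\ cannot stop before it has formed a matrix with $\exp(c'n^{1/8}\sqrt{\log n})$ rows, for an absolute constant $c'>0$. Theorem \ref{main} applies to every algorithm, since it bounds the length of the exact output itself.
\end{remark}

\section{Conclusions}

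For the Frobenius norm and Gaussian data, the short decompositions and small relaxation orders observed in \cite{FZ} do not persist as $n$ grows. Without linear constraints, the decomposition w.h.p.\ has at least $n^{17/14-o(1)}$ terms, and an exact relaxation has order at least $n^{1/8-o(1)}$. Over all prescribed patterns of off-diagonal zeros, the largest typical CP-rank has order $n^{3/2}\log n$. For balanced multipartite patterns with $m\to\infty$ and $m=o(\sqrt n)$ parts, we have found the leading constant.

We expect the unconstrained CP-rank to have order $n^{3/2}\log n$ too, but have not proved this. By \eqref{use}, it would suffice to replace the number of exceptional eigenvalues in Lemma \ref{edge} by a constant, for the supports that occur in the decomposition. We also do not know the optimal exponent in Theorem \ref{order}, or the corresponding results for the other norms considered in \cite{FZ}.

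\end{document}
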